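\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}

\title{A Short Analysis of Bilevel Optimization via Bregman Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning tasks lead to bilevel problems with a nonconvex, regularized outer objective and a strongly convex inner objective. Huang, Li, Gao and Huang designed three Bregman methods for such problems. Their main result is a convergence bound for the variance-reduced method ASBiO-BreD, obtained by a long Lyapunov computation. We give a short, self-contained proof. A single use of the convexity of the square shows that one number bounds both the inner tracking error and the movement of the iterates. Two substitutions then finish the argument. The proof covers the whole original stepsize range, lowers every constant, and includes the mini-batch method SBiO-BreD as a special case. We also prove the bound for the deterministic method BiO-BreD.
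\end{abstract}

\section{Introduction}
In hyperparameter selection and meta learning, the objective is evaluated at the solution of a second optimization problem. We study
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \Phi(x)=F(x)+h(x),\qquad F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\R^{d_2}}g(x,y),
\end{equation}
where $\X\subseteq\R^{d_1}$ is closed and convex, $h$ is convex, and $g(x,\cdot)$ is strongly convex. In the stochastic version, $f=\E_\xi f(\cdot,\cdot;\xi)$ and $g=\E_\zeta g(\cdot,\cdot;\zeta)$.

Huang, Li, Gao and Huang \cite{HLGH} analyzed three methods for \eqref{eq:problem}. Their main result, Theorem~3, gives ASBiO-BreD a sample complexity of $\tilde O(\epsilon^{-1.5})$. The difficulty is circular: the estimation errors grow with the movement of the iterates, the movement grows with the tracking error $y_t-y^*(x_t)$, and the tracking error grows with the estimation errors. In \cite{HLGH} all these terms are carried through a Lyapunov inequality and their coefficients are balanced at the end.

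Our contributions are the following (see Table~\ref{tab}).
\begin{itemize}
\item[(i)] We bound the tracking error and the movement by the same number $R$ (Lemma~\ref{lem:inner}). The circular dependence becomes a linear inequality of the form $R\le a+R/2$.
\item[(ii)] We deduce one bound for both stochastic methods (Proposition~\ref{prop}). It implies Theorems~2 and~3 of \cite{HLGH}, with smaller constants and fewer hypotheses.
\item[(iii)] We prove Theorem~1 of \cite{HLGH} as well, and every auxiliary estimate that we use, including those that \cite{HLGH} quotes from other papers.
\end{itemize}

\begin{table}[h]
\centering
\caption{The two proofs of Theorem~3.}\label{tab}
\begin{tabular}{l|l|l}
\hline
 & \cite{HLGH} & This paper\\ \hline
Inner step & 16 displays, auxiliary iterate & convexity of the square\\
Outer step & two quoted proximal lemmas & one strongly convex model\\
Combination & Lyapunov function & two linear substitutions\\
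Mini-batch method & separate proof & the case $q=1$\\
Constants in the bound & $32/3,\ 32/3,\ 152/3,\ 4$ & $2,\ 7,\ 5,\ 3/5$\\ \hline
\end{tabular}
\end{table}

\section{Related Works}
This section records the closest work and the origin of the ideas that we reuse.

\subsection{Bilevel Optimization Methods}
Ghadimi and Wang \cite{GW} established the smoothness of $F$ and analyzed the randomized Neumann estimator. Khanduri et al.\ \cite{Kh} proved that this estimator is mean-square Lipschitz. Lemma~\ref{lem:reg} consists of their results. The Jacobian recursion in our proof of Theorem~\ref{th:1} comes from \cite{Gr,JYL}. Other bilevel methods based on SARAH/SPIDER \cite{SARAH,SPIDER} appear in \cite{YJL,HS}; the tracking lemma of \cite{HS} is proved along the same lines as that of \cite{HLGH}. A different proximal method for regularized problems is studied in \cite{CKZ}.

Closing a cycle of norm inequalities is the small-gain method of control theory. It has been applied to distributed optimization \cite{NOS}, to actor-critic methods \cite{OG}, and to bilevel problems that are strongly convex at both levels \cite{LPCW}. Zhou et al.\ \cite{Zh} sharpened the analysis of deterministic single-loop methods by squaring norms only at the end, and unsquared tracking recursions also occur in \cite{PY}. We borrow both ideas. What we add is Lemma~\ref{lem:inner}, which lets them handle recursive variance reduction over the full stepsize range of \cite{HLGH}. Its first step, writing a gradient through an averaged Hessian, is classical \cite{Po}.

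\subsection{Bregman Distance-Based Methods}
Mirror descent \cite{BT} was analyzed for nonconvex composite problems in \cite{GLZ}, whose stationarity measure is used here. Lemma~\ref{lem:outer} is a Bregman version of the descent inequality used for PAGE \cite{PAGE}. Comparing an inexact proximal step with the exact one is a device of \cite{Re}, and the minimum of the exact model is, up to normalization, the forward-backward envelope used in \cite{FH}.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for Euclidean and operator norms. For a random sequence $a=(a_t)$, set
\[
\|a\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\E\|a_t\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it satisfies the triangle inequality. A function of $(x,y)$ is called $c$-Lipschitz if it is $c$-Lipschitz in each variable separately, or equivalently for the distance $\|x-x'\|+\|y-y'\|$.

\subsection{Some Mild Assumptions}
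The hypotheses are those of \cite{HLGH}. In the stochastic case, Assumptions~\ref{a:1} and~\ref{a:2} also hold for every sample, and sampled derivatives are unbiased.

\begin{assumption}\label{a:1}
The function $g(x,\cdot)$ is $\mu$-strongly convex. The first partial derivatives of $f$ and $g$ are $L$-Lipschitz, and $\|\nabla_yf\|\le C_{fy}$.
\end{assumption}
\begin{assumption}\label{a:2}
The matrices $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz, with constants $L_{gxy}$ and $L_{gyy}$.
\end{assumption}
\begin{assumption}\label{a:3}
The function $h$ is convex, and $\Phi^*=\inf_\X\Phi$ is finite.
\end{assumption}

In particular $\mu I\preceq\nabla^2_{yy}g\preceq LI$ and $\|\nabla^2_{xy}g\|\le L$. Put $\kappa=L/\mu$ and
\[
\bar\nabla f=\nabla_xf-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\nabla_yf,\qquad
L_y=L+\frac{L^2}{\mu}+\frac{C_{fy}L_{gxy}}{\mu}+\frac{C_{fy}L_{gyy}L}{\mu^2}.
\]
Let $\bar\xi=(\xi,\zeta^0,\dots,\zeta^{K-1},k)$ have independent entries, with $k$ uniform on $\{0,\dots,K-1\}$. The Neumann estimator of $\bar\nabla f$ is $\bar\nabla f(x,y;\bar\xi)=\nabla_xf(x,y;\xi)-KN_k(x,y)$, where
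\[
N_k(x,y)=\frac1L\nabla^2_{xy}g(x,y;\zeta^0)\prod_{i=1}^k\Big(I-\frac1L\nabla^2_{yy}g(x,y;\zeta^i)\Big)\nabla_yf(x,y;\xi).
\]

\begin{lemma}[\cite{GW,Kh}]\label{lem:reg}
Under Assumptions~\ref{a:1} and~\ref{a:2}:
\begin{itemize}
\item[(a)] $y^*$ is $\kappa$-Lipschitz, $\nabla F$ is $(1+\kappa)L_y$-Lipschitz, and $\|\bar\nabla f(x,y)-\nabla F(x)\|\le L_y\|y-y^*(x)\|$.
\item[(b)] $\|\E\bar\nabla f(x,y;\bar\xi)-\bar\nabla f(x,y)\|\le\beta:=\kappa C_{fy}e^{-K/\kappa}$.
\item[(c)] There is a constant $L_K$ such that
\begin{equation}\label{eq:LK}
\E\|\bar\nabla f(x,y;\bar\xi)-\bar\nabla f(x',y';\bar\xi)\|^2\le L_K^2\big(\|x-x'\|+\|y-y'\|\big)^2 .
\end{equation}
For $\mu<L$ one may take
$L_K^2=2L^2+\frac{6K}{2\mu L-\mu^2}\big(L^4+C_{fy}^2L_{gxy}^2+\frac{K^2L^2C_{fy}^2L_{gyy}^2}{(L-\mu)^2}\big)$.
\end{itemize}
\end{lemma}

From now on, $L_F$ is any Lipschitz constant of $\nabla F$, and $L_K$ is any positive constant satisfying \eqref{eq:LK}. These are the roles of the two symbols in \cite{HLGH}. The formulas printed there each contain a misprint; see Appendix~\ref{app:print}.

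\section{Bilevel Optimization via Bregman Distance Methods}
We recall the three methods of \cite{HLGH}. Let $D_\psi(x,x')=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle$. Each method starts from fixed $x_0\in\X$ and $y_0$, forms an estimate $w_t$ of $\nabla F(x_t)$, and sets
\begin{equation}\label{eq:x}
x_{t+1}=\arg\min_{x\in\X}\Big\{\langle w_t,x\rangle+h(x)+\frac1\gamma D_{\psi_t}(x,x_t)\Big\}.
\end{equation}

\subsection{Deterministic BiO-BreD Algorithm}
From $y_t^0=y_{t-1}^K$, with $y_0^0=y_0$, run $K$ steps $y_t^{k+1}=y_t^k-\lambda\nabla_yg(x_t,y_t^k)$. Then $w_t$ is the total derivative of $f(x_t,y_t^K)$ in $x_t$, taken through these steps with $y_t^0$ held fixed.

\subsection{SBiO-BreD Algorithm}
Let $v_t$ and $w_t$ be averages of $b$ fresh independent samples of $\nabla_yg(x_t,y_t;\zeta)$ and $\bar\nabla f(x_t,y_t;\bar\xi)$. The inner update is $y_{t+1}=y_t-\eta\lambda v_t$.

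\subsection{ASBiO-BreD Algorithm}
The inner update is unchanged, and so are $v_t$ and $w_t$ when $q$ divides $t$. At all other times, $v_t-v_{t-1}$ and $w_t-w_{t-1}$ are averages of $b_1$ fresh independent samples of
\[
\nabla_yg(x_t,y_t;\zeta)-\nabla_yg(x_{t-1},y_{t-1};\zeta)
\quad\text{and}\quad
\bar\nabla f(x_t,y_t;\bar\xi)-\bar\nabla f(x_{t-1},y_{t-1};\bar\xi).
\]
SBiO-BreD is the case $q=1$.

\section{Convergence Analysis}
This section states the results, and Appendix~\ref{app:proofs} proves them. Stationarity is measured by $\G_t=(x_t-x_{t+1}^+)/\gamma$, where $x_{t+1}^+$ is defined by \eqref{eq:x} with $\nabla F(x_t)$ in place of $w_t$. Besides Assumptions~\ref{a:1}--\ref{a:3}, we keep the two remaining hypotheses of \cite{HLGH}.

\begin{assumption}
Every $\psi_t$ is differentiable and $\rho$-strongly convex. It may depend on the samples drawn so far.
\end{assumption}
\begin{assumption}
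In the stochastic case, $\nabla_yg(x,y;\zeta)$ and $\bar\nabla f(x,y;\bar\xi)$ have variance at most $\sigma^2$.
\end{assumption}

The effective stepsizes are $s=\gamma/\rho$ and $\alpha=\eta\lambda$. Write $D_0=\Phi(x_0)-\Phi^*$ and, for the stochastic methods, $\Delta=\|y_0-y^*(x_0)\|^2$. The errors and movements are
\begin{gather*}
\delta_t=w_t-\nabla F(x_t),\qquad e_t=v_t-\nabla_yg(x_t,y_t),\qquad z_t=y_t-y^*(x_t),\\
d_t=x_{t+1}-x_t,\qquad m_t=\|x_{t+1}-x_t\|+\|y_{t+1}-y_t\|.
\end{gather*}

\begin{lemma}[Outer step]\label{lem:outer}
For every $\gamma>0$ and every $w_t$,
\[
\rho^2\|\G_t\|^2+(1-sL_F)\frac{\|d_t\|^2}{s^2}\le\frac2s\big(\Phi(x_t)-\Phi(x_{t+1})\big)+\|\delta_t\|^2 .
\]
\end{lemma}

\begin{lemma}[Inner step]\label{lem:inner}
If $0<\alpha\le1/L$, then $\|z\|_T\le R$ and $\|m\|_T\le2\alpha\sqrt{\mu L}\,R$, where
\begin{equation}\label{eq:R}
R=\sqrt{\frac{\Delta}{\alpha\mu T}}+\frac{\|e\|_T}{\mu}+\frac{\kappa\|d\|_T}{\alpha\mu}.
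\end{equation}
\end{lemma}

\begin{lemma}[Estimators; cf.\ \cite{SARAH,SPIDER}]\label{lem:est}
With $\nu=\sigma/\sqrt b$ and $\tau=\sqrt{(q-1)/b_1}$,
\[
\|e\|_T\le\nu+\tau L\|m\|_T,\qquad \|\delta\|_T\le\nu+\tau L_K\|m\|_T+\beta+L_y\|z\|_T .
\]
\end{lemma}

The three lemmas combine into one bound for both stochastic methods.

\begin{proposition}\label{prop}
Put $\theta=2\tau\alpha\sqrt{\mu L}$ and $M=L_y+\theta L_K$. If $\alpha L\le1$, $\kappa\theta\le\frac12$ and $6s\kappa M\le\alpha\mu$, then
\begin{equation}\label{eq:master}
\rho^2\|\G\|_T^2\le\frac{2D_0}{sT}+20M^2\Big(\frac{\Delta}{\alpha\mu T}+\frac{\nu^2}{\mu^2}\Big)+5\nu^2+5\beta^2 .
\end{equation}
The third condition holds in particular if $sM^2\le\alpha\mu/3$ and $s\kappa^2\le\alpha\mu/12$. In that case
\begin{equation}\label{eq:master2}
\|\G\|_T^2\le\frac{2D_0+7\Delta}{T\gamma\rho}+\frac{20\alpha\sigma^2}{3\gamma\rho\mu b}+\frac{5\sigma^2}{\rho^2b}+\frac{5\beta^2}{\rho^2}.
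\end{equation}
\end{proposition}

The following theorems carry the same numbers as those of \cite{HLGH} that they imply.

\subsection{Convergence Analysis of BiO-BreD Algorithm}
\begin{theorem}\label{th:1}
Run BiO-BreD with $0<\gamma\le\rho/L_F$, $0<\lambda<1/L$ and $K\ge1+\log T/\log\frac1{1-\lambda\mu}$. Suppose that $\|y_t^0-y^*(x_t)\|^2\le\Delta$ for all $t$. Then
\[
\frac1T\sum_{t=0}^{T-1}\|\G_t\|^2\le\frac{2D_0}{T\gamma\rho}+\frac{9}{4\rho^2}\Big(\frac{\Delta(L_1^2+L_2^2)}{T}+\frac{L_3^2}{T^2}\Big),
\]
where $L_1=(1+\kappa)L$, $L_2=2C_{fy}(L_{gxy}+\kappa L_{gyy})/\mu$ and $L_3=\kappa C_{fy}$.
\end{theorem}
\begin{remark}
In \cite{HLGH} the constants are $16/3$ and $22$, and $\gamma\le3\rho/(4L_F)$.
\end{remark}

\subsection{Convergence Analysis of SBiO-BreD Algorithm}
\begin{theorem}\label{th:2}
Run SBiO-BreD with $K\ge\kappa\log(\kappa C_{fy}T)$, $0<\eta\le1$, $0<\lambda\le\frac1{6L}$ and
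$0<\gamma\le\min\big(\frac{9\rho\eta\mu\lambda}{800\kappa^2},\frac{\rho\eta\mu\lambda}{47L_y^2}\big)$. Then
\[
\frac1T\sum_{t=0}^{T}\E\|\G_t\|^2\le\frac{2D_0}{T\gamma\rho}+\frac{7\Delta}{T\gamma\rho}+\frac{10\sigma^2}{\rho^2b}+\frac{40\eta\lambda\sigma^2}{3\gamma\rho\mu b}+\frac{10}{\rho^2T^2}.
\]
\end{theorem}
\begin{remark}
In \cite{HLGH} the sum starts at $t=1$, the constants are $\frac{32}3,\frac{32}3,\frac{752}3,\frac{400}9,\frac{752}3$, and $\gamma\le3\rho/(4L_F)$ is also assumed.
\end{remark}

\subsection{Convergence Analysis of ASBiO-BreD Algorithm}
\begin{theorem}[Main theorem]\label{th:3}
Run ASBiO-BreD with $b_1=q$, $K\ge\kappa\log(\kappa C_{fy}T)$, $0<\eta\le1$ and
\[
0<\lambda\le\min\Big(\frac1{6L},\frac{9\mu}{100\eta^2L^2}\Big),\qquad
0<\gamma\le\min\Big(\frac{3\rho}{38L_K^2\eta},\frac{2\rho\eta\mu\lambda}{19L_y^2},\frac{9\rho\eta\mu\lambda}{400\kappa^2}\Big).
\]
Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\G_t\|^2\le\frac{2D_0}{T\gamma\rho}+\frac{7\Delta}{T\gamma\rho}+\frac{5}{T^2\rho^2}+\frac{3}{5\eta\rho\gamma}\Big(\frac1{L^2}+\frac1{L_K^2}\Big)\frac{\sigma^2}{b}.
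\]
\end{theorem}
\begin{remark}
In \cite{HLGH} the constants are $\frac{32}3,\frac{32}3,\frac{152}3,4$, and $\gamma\le\min\big(\frac{3\rho}{4L_F},\frac{\rho\eta}8\big)$ is also assumed. Any complexity estimate that follows from that bound therefore follows from this one. With the problem constants fixed, the choices $T,b=\tilde\Theta(\epsilon^{-1})$ and $b_1=q=\lceil\sqrt b\,\rceil$ give $\|\G\|_T^2\le\epsilon$ with $\tilde O(\epsilon^{-1.5})$ samples.
\end{remark}

\section{Conclusions}
One quantity controls both the tracking error and the movement in ASBiO-BreD, and this reduces its analysis to two linear substitutions. The factor $\sqrt{\mu L}$ in Lemma~\ref{lem:inner} is what preserves the full stepsize range. The obvious factor $L$ would require $\alpha L\kappa=O(1)$, whereas Theorem~\ref{th:3} allows $\alpha L$ of order $\kappa^{-1/2}$.

\begin{thebibliography}{99}\small
\bibitem{HLGH} F.~Huang, J.~Li, S.~Gao, H.~Huang. Enhanced bilevel optimization via Bregman distance. NeurIPS, 2022. arXiv:2107.12301.
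\bibitem{BT} A.~Beck, M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. Oper.\ Res.\ Lett.\ 31, 2003.
\bibitem{CKZ} Z.~Chen, B.~Kailkhura, Y.~Zhou. A fast and convergent proximal algorithm for regularized nonconvex and nonsmooth bi-level optimization. arXiv:2203.16615.
\bibitem{SPIDER} C.~Fang, C.~J.~Li, Z.~Lin, T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{FH} I.~Fatkhullin, N.~He. Taming nonconvex stochastic mirror descent with general Bregman divergence. arXiv:2402.17722.
\bibitem{GLZ} S.~Ghadimi, G.~Lan, H.~Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Math.\ Program.\ 155, 2016.
\bibitem{GW} S.~Ghadimi, M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246.
\bibitem{Gr} R.~Grazzi, L.~Franceschi, M.~Pontil, S.~Salzo. On the iteration complexity of hypergradient computation. ICML, 2020.
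\bibitem{HS} H.~Huo, Z.~Su. Alternating stochastic variance-reduced algorithms with optimal complexity for bilevel optimization. arXiv:2404.11377.
\bibitem{JYL} K.~Ji, J.~Yang, Y.~Liang. Bilevel optimization: Convergence analysis and enhanced design. ICML, 2021.
\bibitem{Kh} P.~Khanduri, S.~Zeng, M.~Hong, H.-T.~Wai, Z.~Wang, Z.~Yang. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. NeurIPS, 2021. arXiv:2102.07367.
\bibitem{LPCW} J.~Li, S.~Pu, J.~Chen, J.~Wu. Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem. arXiv:2412.00659.
\bibitem{PAGE} Z.~Li, H.~Bao, X.~Zhang, P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky, W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J.\ Optim.\ 27, 2017.
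\bibitem{SARAH} L.~M.~Nguyen, J.~Liu, K.~Scheinberg, M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
\bibitem{OG} A.~Olshevsky, B.~Gharesifard. A small gain analysis of single timescale actor critic. arXiv:2203.02591.
\bibitem{PY} L.~Pan, J.~Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
\bibitem{Po} B.~T.~Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{Re} S.~J.~Reddi, S.~Sra, B.~P\'oczos, A.~Smola. Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. NeurIPS, 2016.
\bibitem{YJL} J.~Yang, K.~Ji, Y.~Liang. Provably faster algorithms for bilevel optimization. arXiv:2106.04692.
\bibitem{Zh} Y.~Zhou, J.~Shu, L.~Luo, J.~Liu, D.~Meng, G.~Dai, H.~Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263.
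\end{thebibliography}

\appendix
\section{Detailed Convergence Analysis}\label{app:proofs}
We prove the lemmas and the proposition first, and then the three theorems.

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $r=1-1/\kappa$, and define $N_k$ for all $k\ge0$ from independent samples (constant ones in the deterministic case). Then $\|N_k\|\le C_{fy}r^k$. Changing one factor at a time shows that $N_k$ is $c_k$-Lipschitz, where
\[
c_k=Lr^k+\frac{C_{fy}L_{gxy}}{L}\,r^k+\frac{C_{fy}L_{gyy}}{L}\,kr^{k-1}.
\]
Since $\sum r^k=\kappa$ and $\sum kr^{k-1}=\kappa^2$, we have $L+\sum c_k=L_y$. Independence and the Neumann series give
\[
\bar\nabla f=\nabla_xf-\sum_{k\ge0}\E N_k,\qquad \E\bar\nabla f(\cdot,\cdot;\bar\xi)=\nabla_xf-\sum_{k<K}\E N_k .
\]
So $\bar\nabla f$ is $L_y$-Lipschitz, and the bias is at most $\kappa C_{fy}r^K\le\beta$, which is (b).

Implicit differentiation of $\nabla_yg(x,y^*(x))=0$ shows that $y^*$ has Jacobian $-(\nabla^2_{yy}g)^{-1}(\nabla^2_{xy}g)^\top$, of norm at most $\kappa$, and that $\nabla F(x)=\bar\nabla f(x,y^*(x))$. This gives (a).

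Conditioning on $k$ shows that \eqref{eq:LK} holds with $L_K^2=\frac1K\sum_{k<K}(L+Kc_k)^2\le2L^2+2K\sum_{k<K}c_k^2$. For the explicit value, bound $c_k^2$ by three times the sum of the squares of its terms, and use $k\le K$ and $\sum r^{2k}=L^2/(2\mu L-\mu^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
The model
\[
\varphi(x)=\langle\nabla F(x_t),x-x_t\rangle+h(x)-h(x_t)+\tfrac1\gamma D_{\psi_t}(x,x_t)
\]
is $1/s$-strongly convex and vanishes at $x_t$. On $\X$, the point $x^+=x_{t+1}^+$ minimizes $\varphi$, and $x_{t+1}$ minimizes $\varphi+\langle\delta_t,\cdot\rangle$. Quadratic growth at these two minimizers gives
\begin{align*}
\varphi(x^+)&\le-\tfrac1{2s}\|x^+-x_t\|^2=-\tfrac s2\rho^2\|\G_t\|^2,\\
\varphi(x_{t+1})-\varphi(x^+)&\le\langle\delta_t,x^+-x_{t+1}\rangle-\tfrac1{2s}\|x^+-x_{t+1}\|^2\le\tfrac s2\|\delta_t\|^2 .
\end{align*}
Smoothness of $F$ and $D_{\psi_t}(x_{t+1},x_t)\ge\frac\rho2\|d_t\|^2$ give
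\begin{equation}\label{eq:smooth}
\Phi(x_{t+1})-\Phi(x_t)\le\varphi(x_{t+1})-\tfrac{1-sL_F}{2s}\|d_t\|^2 .
\end{equation}
Add the three inequalities and multiply by $2/s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
We have $\alpha\nabla_yg(x_t,y_t)=A_tz_t$, where $A_t$ is $\alpha$ times the average of $\nabla^2_{yy}g(x_t,\cdot)$ on the segment from $y^*(x_t)$ to $y_t$. This matrix is symmetric, with spectrum in $[\alpha\mu,\alpha L]\subseteq(0,1]$. Since $y^*$ is $\kappa$-Lipschitz,
\[
z_{t+1}=(I-A_t)z_t+p_t,\qquad \|p_t\|\le u_t:=\alpha\|e_t\|+\kappa\|d_t\| .
\]
For real $z,p$ and $0<a\le1$, convexity of the square gives $((1-a)z+p)^2\le(1-a)z^2+p^2/a$. Applying this in an orthonormal eigenbasis of $A_t$, we get
\[
\|A_t^{1/2}z_t\|^2\le\|z_t\|^2-\|z_{t+1}\|^2+\frac{u_t^2}{\alpha\mu}.
\]
Telescoping yields $\|A^{1/2}z\|_T^2\le\Delta/T+\|u\|_T^2/(\alpha\mu)\le\alpha\mu R^2$. The two ends of the spectrum now give
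\[
\|z\|_T\le R,\qquad \|Az\|_T\le\alpha\sqrt{\mu L}\,R .
\]
Finally, $m_t\le\|A_tz_t\|+u_t$ because $\kappa\ge1$, and $\|u\|_T\le\alpha\mu R\le\alpha\sqrt{\mu L}\,R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
If $q$ divides $t$, then $\E\|e_t\|^2\le\nu^2$. Otherwise, given the past, $e_t-e_{t-1}$ is an average of $b_1$ independent centered vectors, each of variance at most $L^2m_{t-1}^2$. Hence
\[
\E\|e_t\|^2\le\E\|e_{t-1}\|^2+L^2\,\E m_{t-1}^2/b_1 .
\]
Unroll back to the last multiple of $q$ and sum over $t<T$. Each $m_j$ occurs at most $q-1$ times, so $\|e\|_T^2\le\nu^2+\tau^2L^2\|m\|_T^2$.

The same argument, with $L_K$ in place of $L$, bounds $w_t-\E_{\bar\xi}\bar\nabla f(x_t,y_t;\bar\xi)$. By Lemma~\ref{lem:reg}, this vector is within $\beta+L_y\|z_t\|$ of $\delta_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take $L_F=(1+\kappa)L_y\le2\kappa M$, so that $sL_F\le\alpha\mu/3\le1/3$. All second moments are finite, by induction: if the iterates up to time $t$ are square integrable, then so are $v_t$, $w_t$ and $y_{t+1}$, and so is $d_t$, by summing Lemma~\ref{lem:outer} and using $\Phi\ge\Phi^*$. Averaging Lemma~\ref{lem:outer} gives
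\begin{equation}\label{eq:avg}
\rho^2\|\G\|_T^2+\frac{2\|d\|_T^2}{3s^2}\le\frac{2D_0}{sT}+\|\delta\|_T^2 .
\end{equation}
Lemmas~\ref{lem:inner} and~\ref{lem:est} give
\[
\|e\|_T\le\nu+\theta LR,\qquad \|\delta\|_T\le\nu+\beta+MR .
\]
Substitute the first of these into \eqref{eq:R}. The resulting term $\kappa\theta R$ is at most $R/2$, so
\[
R\le2\sqrt{\frac{\Delta}{\alpha\mu T}}+\frac{2\nu}{\mu}+\frac{2\kappa\|d\|_T}{\alpha\mu}.
\]
Substitute this into the second, and use $6s\kappa M\le\alpha\mu$:
\[
\|\delta\|_T\le\nu+\beta+2M\sqrt{\frac{\Delta}{\alpha\mu T}}+\frac{2M\nu}{\mu}+\frac{\|d\|_T}{3s}.
\]
The square of this sum is at most five times the sum of the squares. The last term contributes $\frac59\|d\|_T^2/s^2$, which the left side of \eqref{eq:avg} absorbs. This proves \eqref{eq:master}.

For the final claim, multiplying $sM^2\le\alpha\mu/3$ by $s\kappa^2\le\alpha\mu/12$ gives $(6s\kappa M)^2\le(\alpha\mu)^2$. Inserting $M^2\le\alpha\mu/(3s)$ in \eqref{eq:master} and dividing by $\rho^2$ gives \eqref{eq:master2}.
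\end{proof}

\subsection{Convergence Analysis of the BiO-BreD Algorithm}
\begin{proof}[Proof of Theorem~\ref{th:1}]
Fix $t$ and put $r=1-\lambda\mu$, so that $r^{K-1}\le1/T$. Each inner step is an $r$-contraction, hence $\|y_t^k-y^*(x_t)\|\le r^k\sqrt\Delta$. Let $J_k$ and $J_*$ be the Jacobians of $y_t^k$ and $y^*$ at $x_t$, so $J_0=0$ and $\|J_*\|\le\kappa$. With $H_k=\nabla^2_{yy}g(x_t,y_t^k)$ and $B_k=\nabla^2_{xy}g(x_t,y_t^k)^\top$,
\[
J_{k+1}-J_*=(I-\lambda H_k)(J_k-J_*)-\lambda(H_kJ_*+B_k).
\]
The last bracket vanishes when $y_t^k$ is replaced by $y^*(x_t)$, so its norm is at most $(L_{gxy}+\kappa L_{gyy})r^k\sqrt\Delta$. Therefore
\[
\|J_K-J_*\|\le\kappa r^K+\lambda Kr^{K-1}(L_{gxy}+\kappa L_{gyy})\sqrt\Delta .
\]
The AM--GM inequality gives $Kr^{(K-1)/2}\le\sum_{k<K}r^k\le1/(\lambda\mu)$, so $\lambda Kr^{K-1}\le1/(\mu\sqrt T)$. Now $w_t=\nabla_xf+J_K^\top\nabla_yf$ at $(x_t,y_t^K)$, while $\nabla F(x_t)=\nabla_xf+J_*^\top\nabla_yf$ at $(x_t,y^*(x_t))$. Thus
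\[
\|\delta_t\|\le L_1r^K\sqrt\Delta+C_{fy}\|J_K-J_*\|\le L_1\sqrt{\Delta/T}+\tfrac12L_2\sqrt{\Delta/T}+L_3/T .
\]
By Cauchy--Schwarz, $\|\delta_t\|^2\le\frac94\big(\Delta(L_1^2+L_2^2)/T+L_3^2/T^2\big)$. Average Lemma~\ref{lem:outer} over $t$ and use $sL_F\le1$.
\end{proof}

\subsection{Convergence Analysis of the SBiO-BreD Algorithm}
\begin{proof}[Proof of Theorem~\ref{th:2}]
Here $q=1$, so $\theta=0$ and $M=L_y$. The hypotheses give $\beta\le1/T$, $\alpha L\le1/6$, $sM^2\le\alpha\mu/47$ and $s\kappa^2\le9\alpha\mu/800$. Apply \eqref{eq:master2} with horizon $T+1$, and multiply by $(T+1)/T\le2$.
\end{proof}

\subsection{Convergence Analysis of the ASBiO-BreD Algorithm}
\begin{proof}[Proof of Theorem~\ref{th:3}]
We have $\beta\le1/T$, $\tau\le1$ and $\alpha L\le\eta/6$, so $\theta^2\le\frac23\eta\alpha\mu$. The remaining hypotheses give $s\kappa^2\le\frac9{400}\alpha\mu\le\frac1{12}\alpha\mu$ and
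\[
\kappa^2\theta^2\le\frac{2\eta^2\lambda L^2}{3\mu}\le\frac3{50}\le\frac14,\qquad
sM^2\le2sL_y^2+2\theta^2sL_K^2\le\Big(\frac4{19}+\frac2{19}\Big)\alpha\mu\le\frac{\alpha\mu}3 .
\]
So \eqref{eq:master2} holds. Its two variance coefficients satisfy
\[
\frac{20\alpha}{3\gamma\rho\mu}\le\frac{3}{5\eta\rho\gamma L^2},\qquad
\frac5{\rho^2}=\frac{5s}{\gamma\rho}\le\frac{15}{38\eta\rho\gamma L_K^2}\le\frac{3}{5\eta\rho\gamma L_K^2}.\qedhere
\]
\end{proof}

\section{Notes on the Printed Constants}\label{app:print}
These notes serve only to compare our statements with the text of \cite{HLGH}. The proofs above do not use them.

\paragraph{A factor of two.}
The variance lemma in Appendix~B.3 of \cite{HLGH} has coefficients $2L_K^2/b_1$ and $2L^2/b_1$, but the proof of Theorem~3 there applies it without the factor $2$. Our proof shows that the stated bound is nevertheless correct.

\paragraph{The constant $L_K$.}
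Lemma~4 of \cite{HLGH} quotes \cite[Lemma~3.1]{Kh}, but its last term has $L^4$ in place of $L^2C_{fy}^2$. The printed value satisfies \eqref{eq:LK} when $C_{fy}\le L$, but not in general. For example, take $f=C_{fy}y$ and $g=\phi(y)-Lxy$ with $\phi''$ nonconstant, so that $L_{gxy}=0$, and fix $K\ge2$. The printed value does not depend on $C_{fy}$, while the estimator is nonconstant and proportional to $C_{fy}$. Theorem~\ref{th:3} covers every value satisfying \eqref{eq:LK}, including the one in \cite{Kh}. We make no claim for values that violate \eqref{eq:LK}.

\paragraph{The constant $L_F$.}
The formula in Lemma~2 of \cite{HLGH} equals $(1+\kappa)L_y$, except that one term has $C_{fy}^2$ in place of $C_{fy}$. This does not affect Theorems~\ref{th:2} and~\ref{th:3}, which have no hypothesis on $L_F$.

Theorem~1 of \cite{HLGH} also holds with the printed value. That value is at least $\kappa L_y$, so the stepsize condition there gives $sL_F\le3/2$ for $L_F=(1+\kappa)L_y$. Quadratic growth at $x_{t+1}$, tested at $x_t$, gives $\varphi(x_{t+1})\le-\langle\delta_t,d_t\rangle-\|d_t\|^2/(2s)$. Put $U=\|d\|_T/s$ and $W=\|\delta\|_T$. Then \eqref{eq:smooth} yields
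\[
\frac{U^2}4\le\frac{D_0}{sT}+UW\le\frac{D_0}{sT}+\frac{U^2}{10}+\frac{5W^2}2 .
\]
By Lemma~\ref{lem:outer}, $\rho^2\|\G\|_T^2\le\frac{2D_0}{sT}+W^2+\frac{U^2}2\le\frac{16D_0}{3sT}+\frac{28}3W^2$. The bound on $\delta_t$ from the proof of Theorem~\ref{th:1} finishes the argument, since $\frac{28}3\cdot\frac94=21\le22$.

\end{document}
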